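# Comparing Typical Numbers of Linear Regions in ReLU-Type Networks: Two Wide Layers against Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang showed that a random ReLU or leaky ReLU network with neurons arranged as $pq\times2$ (2 hidden layers of width $pq$) has more linear regions in expectation than one arranged as $p\times2q$. In this work, we compare the numbers themselves and allow the narrow network to be far deeper. For Gaussian ReLU networks with $q\geqslant5$ and input dimension at least $pq$, we show that $pq\times2$ has exponentially more linear regions than $p\times L$, with probability exponentially close to 1, *whatever the depth $L$*. The reason is that a Gaussian ReLU network of width $p$ typically has $O(580^p)$ linear regions, uniformly in its depth and input dimension, although the expected number can reach $(p/4)^{p/2}$. For Gaussian leaky ReLU networks, the typical number is bounded by a power of the depth whose exponent does not depend on the width. For arbitrary even densities, both activations and all $q\geqslant2$, we prove the high-probability comparison for $L\leqslant3.5^q/3$, which includes $L=2q$.

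## 1 Introduction

A network activated by ReLU or leaky ReLU, called a network of *ReLU-type*, computes a piecewise linear function. Its number of linear regions is a standard measure of its complexity. With carefully chosen parameters this number grows exponentially with the depth [MPCB14], but random parameters produce far fewer regions (e.g. [HR19], [Wan22], [GEU24]).

Write $\mathcal N_{n\times l}$ for a network with $l$ hidden layers of width $n$, and $R(\mathcal N)$ for its number of linear regions. The main theorem of [Wan26] states that $\mathbb ER(\mathcal N_{pq\times2})>\mathbb ER(\mathcal N_{p\times2q})$ when $q\geqslant2$ and the input dimension is at least $pq$. This leaves two questions. Does the inequality hold for the networks one actually draws? And how many additional layers does the narrow network need to catch up? Our answer is as follows.

**Theorem 1.1.** *Consider fully connected ReLU-type networks with input dimension $M\geqslant pq$ and output dimension 1, whose weights and biases are independent random variables with even densities. There are absolute constants $C,c>0$ such that, with probability at least $1-Ce^{-cpq}$,*
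$$R(\mathcal N_{pq\times2})\geqslant3.6^{pq}>3.58^{pq}\geqslant R(\mathcal N_{p\times L})$$
*in each of the following cases.*

1. *$q\geqslant2$ and $L\leqslant3.5^q/3$. This includes $L=2q$.*
2. *$\mathcal N_{p\times L}$ is a Gaussian ReLU network, $q\geqslant5$, and $L$ is arbitrary.*
3. *$\mathcal N_{p\times L}$ is a Gaussian leaky ReLU network, $q\geqslant q_\alpha$, and $L\leqslant e^{pq/q_\alpha}$, where $q_\alpha$ depends only on the negative slope $\alpha$.*

Here *Gaussian* means that, within each layer, the weights share one centered normal law and the biases share another. The variances are arbitrary positive numbers. For example, the Gaussian weights of [HZRS15] are covered, together with Gaussian biases of any size.

Cases 2 and 3 cannot be deduced by comparing expectations, because there the expectations can be ordered the opposite way (Example 3.6). They rest on Theorem 3.4, which bounds the typical number of regions of a deep network.

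Our contributions are the following:

- A bound of $O(580^n)$ on the typical number of linear regions of a Gaussian ReLU network of width $n$, at every depth and input dimension. A lower bound of $3.6^n$ shows that only the base can be improved.
- A bound of $e^{C_\alpha n}l^{C_\alpha}$ on the typical number for a Gaussian leaky ReLU network of width $n$ and depth $l$.
- A high-probability form of the comparison in [Wan26], under the same assumptions, with an exponential gap and with the depth $2q$ raised to $3.5^q/3$.

### 1.1 Comparison with related works

The closest result is [Wan26, Theorem 1.1], which extends [Wan22]. It compares expectations for networks with equally many neurons, using an upper bound [Wan26, Theorem 3.7, Part 1] that grows exponentially with the depth. We use one result of that paper, recalled in Subsection 2.2. Our sign-flipping arguments develop the orthant symmetry used there, which goes back to [Wen62].

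Hanin and Rolnick [HR19] bound the expected density of regions in terms of the total number of neurons, and Montens [Mon26] proves a formula for the expected number in those terms. Expected counts along curves are studied in [GEU24] and [KJK25]. Özkan and Hirsch [OH26] apply Kac–Rice formulas to Gaussian networks of fixed depth and input dimension. All of these are results on means. Our own bounds on the mean (Theorem 3.3, Part 2) are auxiliary, and we claim no novelty for them. We know of no earlier bound on the typical number of regions that is uniform in both depth and input dimension.

The combination of a fractional moment with a change of measure is borrowed from the theory of disordered polymers [DGLT09], [Lac10]. Lemma A.1 is a form of Zaslavsky's count [Zas75], and Lemma A.2 is the linear case of the integral geometry in [EK95]. The new ingredients are the particular change of measure and the layer-by-layer estimate in Lemma A.4.

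### 1.2 Limitations

Theorem 1.1 is informative only when $pq$ is large, whereas [Wan26] treats all sizes. We do not claim that the threshold 5 is optimal, and we leave unbounded depth open for $q=2,3,4$. Cases 2 and 3 use rotation invariance, so uniformly distributed weights are covered only by Case 1. Trained networks are not considered.

## 2 Preliminaries and notations

### 2.1 The basics

The activation is $\sigma(s)=\max(s,\alpha s)$, with $\alpha=0$ for ReLU and $0<\alpha<1$ for leaky ReLU. At an input $x\in\mathbb R^M$, the pre-activations of $\mathcal N_{n\times l}$ are
$$z_1=W_1x+B_1,\qquad z_{t+1}=W_{t+1}\sigma(z_t)+B_{t+1},$$
and the output is $z_{l+1}\in\mathbb R$. The $j$-th entry of $z_t$ is $z_t^j$.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathrm{Bin}(m)$ for a binomial variable with $m$ fair trials. The letters $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ denote positive constants depending only on $\alpha$. Their values may change between occurrences.

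### 2.2 Activation patterns and linear regions

A *linear region* is the closure of a maximal connected open set on which the output is affine. An *activation pattern* is a vector $\epsilon\in\{+,-\}^{l\times n}$ for which some input satisfies $\epsilon_t^jz_t^j>0$ for all $t,j$. Their numbers are denoted by $R$ and $A$, respectively.

For almost all parameters, the inputs at which no pre-activation vanishes are dense. Those with a given pattern form an open convex set on which the output is affine. Hence $R\leqslant A$, and appending a hidden layer does not decrease $A$.

Conversely, for almost all parameters, distinct patterns with a $+$ in every layer belong to distinct linear regions, and $R=A$ for leaky ReLU [Wan26, Theorem 3.3, Part 1, its proof, and Remark 3.4].

### 2.3 Frozen networks and vertex patterns

For $\epsilon\in\{+,-,0\}^{l\times n}$, let $D_t$ be the diagonal matrix whose $j$-th entry is $1$, $\alpha$ or $0$ according as $\epsilon_t^j$ is $+$, $-$ or $0$. The *frozen pre-activations* are the following affine functions of $y\in\mathbb R^n$:
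$$z_1^\epsilon=y,\qquad z^\epsilon_{t+1}=W_{t+1}D_tz_t^\epsilon+B_{t+1}.$$
By induction on the layers, an input $x$ has activation pattern $\epsilon$ exactly when $\epsilon$ is the sign vector of $z^\epsilon(W_1x+B_1)$.

We call $\epsilon$ a *vertex pattern* if it has exactly $n$ zeros, the *equations*
$$z_t^{\epsilon,j}(y)=0\qquad(\epsilon_t^j=0)$$
have a unique solution, and this solution satisfies all the *inequalities* $\epsilon_t^jz_t^{\epsilon,j}(y)\geqslant0$. For a set $S$ of $n$ neurons, let $V_S$ be the number of vertex patterns with zero set $S$. It does not depend on $M$, $W_1$ or $B_1$.

**Lemma 2.1.** $A\leqslant2^n\sum_SV_S$.

*Proof.* Let $\epsilon$ be an activation pattern. Its inequalities define a nonempty polyhedron inside an orthant of $\mathbb R^n$. This polyhedron has a vertex, which is the unique common zero of $n$ of the functions $z_t^{\epsilon,j}$. Replace the corresponding entries of $\epsilon$ by $0$ to obtain $\epsilon'$.

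If these $n$ coordinates of either $z^\epsilon(y)$ or $z^{\epsilon'}(y)$ vanish, then $z^\epsilon(y)=z^{\epsilon'}(y)$ by induction on the layers. So $\epsilon'$ is a vertex pattern. It arises from at most $2^n$ choices of $\epsilon$. □

## 3 Theoretical results

The theorems use the following two settings.

**Notation-Condition 3.1.** *$\mathcal N_{n\times l}$ is a fully connected ReLU-type network with input dimension $M$ and output dimension 1. Its weights and biases are independent random variables with even densities.*

**Notation-Condition 3.2.** *In addition to Notation-Condition 3.1, the parameters are Gaussian. Within each layer, the weights have a common variance and the biases have a common variance.*

### 3.1 Typical and expected numbers of linear regions

We begin with the bounds that hold for all even densities.

**Theorem 3.3.** *Assume Notation-Condition 3.1.*

1. *If $M\geqslant n$ and $2\leqslant l\leqslant1.9^n$, then $\mathbb P(R\geqslant3.6^n)\geqslant1-Ce^{-cn}$.*
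2. *$\mathbb ER\leqslant(el)^n$. If $M\geqslant n$, then also $\mathbb ER\geqslant2^{-l}l^{n/2}$.*

Thus the mean has no bound of the form $C^n$ that is uniform in the depth. For Gaussian ReLU networks, a fractional moment does have such a bound.

**Theorem 3.4.** *Assume Notation-Condition 3.2. For all $M,n,l\geqslant1$, we have*

1. *$\big(\mathbb EA^{1/50}\big)^{50}\leqslant C\cdot290^n\min(l,2^n)$ in the ReLU case;*
2. *$\big(\mathbb EA^{1/2}\big)^2\leqslant e^{C_\alpha n}\,l^{C_\alpha}$ in the leaky ReLU case.*

Suppose that ReLU networks of all depths are built from one infinite sequence of Gaussian hidden layers. Since $A$ is monotone in $l$, Part 1 and Markov's inequality give
$$\mathbb P\Big(\sup_lR(\mathcal N_{n\times l})>s\cdot580^n\Big)\leqslant Cs^{-1/50}\qquad(s>0).$$

The proofs are in the appendix. Here is an outline for Theorem 3.4 in the ReLU case. We slightly increase the variance of each weight vector in the direction $\mathbf 1$, by an amount of order $1/t$ in layer $t$. Since $\sum t^{-2}$ converges, this change of measure costs a factor $e^{O(n)}$ regardless of the depth.

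The outputs of a ReLU layer are nonnegative, hence correlated with $\mathbf 1$. The new law therefore makes it harder for many later neurons to vanish simultaneously. This gain is of first order in $1/t$, and it accumulates over the layers. Every zero of a vertex pattern, except one, acquires a weight of order $t^{-2}$, where $t$ is its layer. These weights are summable.

### 3.2 Comparison with respect to network structures

Theorem 1.1 is the case $l=2$ of the next result.

**Theorem 3.5.** *Assume Notation-Condition 3.1 for both networks, with $M\geqslant pq$ and $2\leqslant l\leqslant1.9^{pq}$. In each case of Theorem 1.1, and for any joint law of the two networks, with probability at least $1-Ce^{-cpq}$ we have $R(\mathcal N_{pq\times l})\geqslant3.6^{pq}$ and $R(\mathcal N_{p\times L})\leqslant3.58^{pq}$.*

Expectations can give the opposite ranking.

**Example 3.6.** Fix $q\geqslant5$, consider Gaussian ReLU networks with $M\geqslant pq$, and take $L=p>4\cdot16^q$. By Theorem 3.3, Part 2,
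$$\mathbb ER(\mathcal N_{p\times p})\geqslant(p/4)^{p/2}>4^{pq}\geqslant\mathbb ER(\mathcal N_{pq\times2}).$$
Nevertheless, $R(\mathcal N_{p\times p})<R(\mathcal N_{pq\times2})$ with probability tending to 1 as $p\to\infty$. The same holds for leaky ReLU with $q\geqslant q_\alpha$.

For leaky ReLU, an exponential restriction on the depth is necessary.

**Example 3.7.** Let $\alpha>0$ and $M\geqslant p$. Almost surely, $x\mapsto\sigma(z_t)$ is onto $\mathbb R^p$ for every $t$. Hence the weighted input of a neuron in layer $t+1$ maps the closures of the existing regions onto finitely many intervals covering $\mathbb R$. Almost surely, the negative of its bias is interior to one of these intervals, so some region is split. Thus $R(\mathcal N_{p\times L})\geqslant L+1$, and the comparison fails for $L\geqslant4^{pq}$.

## References

[DGLT09] B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. *Communications in Mathematical Physics*, 287, 2009.

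[EK95] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32, 1995.

[GEU24] A. Goujon, A. Etemadi, and M. Unser. On the number of regions of piecewise linear neural networks. *Journal of Computational and Applied Mathematics*, 441:115667, 2024.

[HR19] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.

[HZRS15] K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015.

[KJK25] J. Kogan, H. Jananthan, and J. Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091, 2025.

[Lac10] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics*, 294, 2010.

[Mon26] A. Montens. *On the number of linear regions in a Rectified Network*. Master's thesis, UCLouvain, 2026.

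[MPCB14] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[OH26] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

[Wan22] Y. Wang. Estimation and comparison of linear regions for ReLU networks. *IJCAI*, 2022.

[Wan26] Y. Wang. Comparing linear regions in ReLU-type networks: Theory and Monte Carlo methods. *NeurIPS*, 2026.

[Wen62] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

[Zas75] T. Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the AMS*, 154, 1975.

## A Appendix

### A.1 Supporting lemmas

**Lemma A.1.** *Let $h_1,\dots,h_N$ be affine functions such that every subfamily with a common zero has linearly independent gradients. Let $\Omega$ be a nonempty open convex set. The number of vectors in $\{+,-\}^N$ attained as their signs on $\Omega$ equals the number of subfamilies, including the empty one, that have a common zero in $\Omega$.*

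*Proof.* We use induction on $N$. If $h_N$ has no zero in $\Omega$, adding it changes neither count. Otherwise, each count increases by the corresponding count for $h_1,\dots,h_{N-1}$ on $\Omega\cap\{h_N=0\}$. The hypothesis passes to this hyperplane. □

The hypothesis holds almost surely if the constant terms have a joint density given the gradients. Indeed, a common zero of a dependent subfamily imposes a nontrivial linear relation on them.

For an affine map $f(y)=Jy+f_0$ from $\mathbb R^r$ to $\mathbb R^m$ and for $\beta>0$, put
$$\bar f=\begin{pmatrix}J&f_0\\0&\beta\end{pmatrix},\qquad v_\beta(f)=\det(\bar f^\top\bar f)^{1/2},\qquad\psi_\beta(f,y)=\frac{c_r\,v_\beta(f)}{(|f(y)|^2+\beta^2)^{(r+1)/2}},$$
where $c_r=\Gamma(\frac{r+1}2)\pi^{-(r+1)/2}$. Note that $\psi_\beta(Uf,y)=\psi_\beta(f,y)$ for orthogonal $U$, and that $\psi_\beta=1$ when $r=0$.

**Lemma A.2.** *Let $G\in\mathbb R^{r\times m}$ and $g\in\mathbb R^r$ have independent standard normal entries. The probability that $Gf(y)+\beta g=0$ has a unique solution, lying in a given Borel set $\Omega$, is $\int_\Omega\psi_\beta(f,y)\,dy$. Moreover, for $\mu\geqslant1$,*
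$$\frac{c_r\,v_\beta(f)}{(\mu|f(y)|^2+\beta^2)^{(r+1)/2}}\leqslant\mu^{-r/2}\,\psi_{\beta/\sqrt\mu}(f,y).\tag{1}$$

*Proof.* If $J$ is not injective, all these quantities vanish. Otherwise, the rows of $(G,g)\bar f$ are independent Gaussians with invertible covariance $Q=\bar f^\top\bar f$. The kernel of this matrix is therefore the image under $Q^{-1/2}$ of a uniformly random line. In the chart $\bar y=(y,1)$, it has density $c_r(\det Q)^{1/2}(\bar y^\top Q\bar y)^{-(r+1)/2}=\psi_\beta(f,y)$.

Next, $v_\beta(f)^2=\det(J^\top J)(d^2+\beta^2)$, where $d$ is the distance from the origin to the image of $f$. Thus $v_\beta\leqslant\sqrt\mu\,v_{\beta/\sqrt\mu}$, which gives (1). □

**Lemma A.3.** *Let $\omega$ be a uniform unit vector in $\mathbb R^k$, where $1\leqslant k\leqslant n$. For $a\geqslant0$, $\gamma=a/(1+a)$ and $0\leqslant j\leqslant k$,*
$$\mathbb E\big(1+a\|\omega\|_1^2/n\big)^{-j/2}\leqslant\exp\Big(-\frac{\gamma kj}{\pi n}\Big).$$

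*Proof.* We may assume $a>0$ and, by Jensen's inequality, $j=k$. Let $g$ be standard normal in $\mathbb R^k$. Integrating out $|g|$ shows that the left side equals $\mathbb E\exp(-a\|g\|_1^2/2n)$.

For $\theta\geqslant0$ we have $-as^2/2n\leqslant-\theta s+\theta^2n/2a$, and $\mathbb Ee^{-\theta|g_1|}\leqslant1-\theta\sqrt{2/\pi}+\theta^2/2$. So the expectation is at most
$$\exp\big(-\theta k\sqrt{2/\pi}+\theta^2(k+n/a)/2\big).$$
The minimum of the exponent is $-k^2/(\pi(k+n/a))\leqslant-\gamma k^2/(\pi n)$. □

### A.2 Vertex patterns under a tilted law

Assume Notation-Condition 3.2. Multiplying each $z_t$ by a positive constant changes no pattern. So we may assume that, for $t\geqslant2$, the weights in layer $t$ have variance 1 and the biases have some variance $\tau_t^2>0$.

Given $a_1=0$ and $a_2,\dots,a_l\in[0,\frac13]$, put
$$\gamma_t=\frac{a_t}{1+a_t},\qquad\Sigma_t=I+\frac{a_t}n\mathbf 1\mathbf 1^\top,\qquad T_t=\begin{cases}I,&\alpha=0,\\ \Sigma_t^{-1/2},&\alpha>0.\end{cases}$$
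The *tilted law* $\tilde{\mathbb P}$ is defined by
$$W_t=T_tG_t\Sigma_{t-1}^{1/2},\qquad B_t=\tau_tT_tg_t\qquad(2\leqslant t\leqslant l),$$
where all entries of the $G_t$ and $g_t$ are independent standard normals. The other layers are unchanged.

For a set $S$ of $n$ neurons, let $s_t$ be the number of its elements in layer $t$, and put
$$m_t=n-s_t,\qquad r_t=s_{t+1}+\dots+s_l.$$
Then $m_t-r_t=s_1+\dots+s_{t-1}$.

**Lemma A.4.** *We have $\tilde{\mathbb E}V_S\leqslant\prod_{t=1}^l\lambda_t$, where each $\lambda_t$ may be chosen by any applicable rule below.*

*(a) If $a_t=0$, take $\lambda_t=\mathbb P(\mathrm{Bin}(m_t)\geqslant r_t)$ for ReLU and $\lambda_t=1$ for leaky ReLU.*

*(b) For ReLU and $t\geqslant2$, take $\lambda_t=1$ if $r_t=0$, and otherwise*
$$\lambda_t=(1-2^{-n})\exp\Big(\frac{a_tr_t}{2n}-0.155\,\gamma_t(r_t-1)\frac{m_t}n\Big).$$

*(c) For leaky ReLU, $t\geqslant2$ and $m_t\geqslant n/2$, take*
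$$\lambda_t=\exp\big(C_\alpha a_t-c_\alpha a_t\min(r_t,m_t-r_t)\big).$$

*Proof.* Fix $\epsilon$ with zero set $S$. To its equations in layers $1,\dots,t$, add the $r_t$ *test equations*
$$G\Sigma_t^{1/2}D_tz_t^\epsilon(y)+\beta g=0,$$
where $G,g$ are standard normal and independent of the network. Let $\Phi_t(\beta)$ be the probability under $\tilde{\mathbb P}$ that these $n$ equations have a unique solution and that it satisfies the inequalities in layers $1,\dots,t$. Put $\Phi_t=\sup_{\beta>0}\Phi_t(\beta)$ and $\Phi_0=1$. Since $r_l=0$, the number $\Phi_l$ is the probability that $\epsilon$ is a vertex pattern.

We will show that $\Phi_t\leqslant\phi_t\Phi_{t-1}$, where $\phi_t$ depends on $\epsilon$ only through $S$ and the signs in layer $t$, and where the sum of $\phi_t$ over those $2^{m_t}$ sign choices is at most $\lambda_t$. This proves the lemma.

Write $a,\gamma,m,r$ for $a_t,\gamma_t,m_t,r_t$, and let $k$ be the number of plus signs in layer $t$. For ReLU the test equations have rank at most $k$, so we take $\phi_t=0$ when $k<r$.

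For $t=1$, the test equations are $m$ equations in the $m$ coordinates of $y$ outside $S$. A unique solution almost surely has none of these coordinates equal to zero. Negating columns of $G$ shows that all orthants are equally likely. So $\Phi_1\leqslant2^{-m}$, which gives (a). From now on, $t\geqslant2$.

*Step 1: an integral formula.* Write $z_t^\epsilon=T_tw_t$, where
$$w_t=G_t\Sigma_{t-1}^{1/2}D_{t-1}z_{t-1}^\epsilon+\tau_tg_t.$$
On the $m$ coordinates of layer $t$ outside $S$, let $u=\mathbf 1/\sqrt n$ and $\Sigma=I+auu^\top$. Let $D$ be the restriction of $D_t$ to these coordinates, and let $\mathcal Q$ be the orthant prescribed by $\epsilon$. Put $T=I$ for ReLU and $T=\Sigma^{-1/2}$ for leaky ReLU.

The tilted law depends on $T_t$ only through $T_tT_t^\top$. So we may replace $T_t$ by a block lower triangular factor, with the coordinates in $S$ listed first. By the Schur complement formula, its second diagonal block can be taken to be $T$. The equations in layer $t$ then say that the coordinates of $w_t$ in $S$ vanish. When they do, the other coordinates of $z_t^\epsilon$ equal $Tw$, where $w$ consists of the other $m$ coordinates of $w_t$.

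Condition on the earlier layers and on the rows of $(G_t,g_t)$ in $S$. This determines the solution set $Y$ of the equations in layers $1,\dots,t$. It also determines the subset $\Omega\subset Y$ on which the inequalities in layers $1,\dots,t-1$ hold. If $Y$ does not have dimension $r$, our event is impossible and we set $\Omega=\varnothing$. Otherwise we identify $Y$ with $\mathbb R^r$.

The conditional law of the affine map $w:Y\to\mathbb R^m$ is invariant under $O(m)$. By Lemma A.2,
$$\Phi_t(\beta)=\tilde{\mathbb E}\int_\Omega1_{\{Tw(y)\in\mathcal Q\}}\,\psi_\beta(\Sigma^{1/2}DTw,y)\,dy.\tag{2}$$

*Step 2: passing to the previous layer.* We claim that, for every $\beta'>0$,
$$\tilde{\mathbb E}\int_\Omega\psi_{\beta'}(Dw,y)\,dy\leqslant\Phi_{t-1}.\tag{3}$$
By Lemma A.2, the left side is the probability of the event defining $\Phi_{t-1}(\cdot)$, but with different test equations. These say that the coordinates of $w_t$ in $S$ vanish and that $GDw+\beta'g=0$. There are $s_t+r=r_{t-1}$ of them, and we may assume this number is positive. They have the form $Hw_t+h=0$, where $H$, $h$ and the network are independent and $h$ is a centered Gaussian vector.

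Condition on $H$. A unique solution requires full row rank. After multiplying the system by $(HH^\top)^{-1/2}$, we may assume that $H$ has orthonormal rows. The equations become
$$G'\Sigma_{t-1}^{1/2}D_{t-1}z_{t-1}^\epsilon+h'=0.$$
Here $G'=HG_t$ is standard normal, and $h'=\tau_tHg_t+h$ is an independent nondegenerate centered Gaussian vector.

Rotating the equations shows that the probability given $h'$ depends only on $|h'|$. Write $h'=Kg'$, with $K$ invertible and $g'$ standard normal. Then $|h'|=\beta''|g'|$, where $\beta''=|Kg'|/|g'|$ is independent of $|g'|$. So the probability equals $\mathbb E\Phi_{t-1}(\beta'')$, which proves (3).

Now suppose that $a=0$, or that $\alpha=0$ and $r=0$. Then $T=I$, and negating coordinates of $w$ does not change $\psi_\beta$ in (2). Averaging over these negations and using (3), we may take $\phi_t=2^{-m}$. This proves (a) and the first case of (b).

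*Step 3: the ReLU case, with $k\geqslant r\geqslant1$.* Fix $y$. In (2), replace $w$ by $Uw$, where $U$ is an independent Haar element of $O(k)\times O(m-k)$ acting separately on the plus and minus coordinates. This matrix commutes with $D$.

Condition on $w$ and put $f=Dw$. The vector $\omega=Uf(y)/|f(y)|$ is uniform on the unit sphere of $\mathbb R^k$. The event $Uw(y)\in\mathcal Q$ has probability $2^{-m}$ and is independent of $\|\omega\|_1$. On this event,
$$|\Sigma^{1/2}Uf(y)|^2=\mu|f(y)|^2,\qquad\mu=1+a\|\omega\|_1^2/n.$$

The linear span of $Uf(Y)$ has the form $\mathbb R\omega\oplus\mathcal E$ with $\dim\mathcal E\leqslant r$. Given $\omega$, the space $\mathcal E$ is uniformly distributed in the orthogonal complement of $\omega$ in $\mathbb R^k$. Write $P_{\mathcal E}$ for the orthogonal projection onto it. The matrix determinant lemma gives
$$v_\beta(\Sigma^{1/2}Uf)^2\leqslant v_\beta(f)^2\big(\mu+a|P_{\mathcal E}u|^2\big).$$
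The component of $u$ in that complement has squared length $(k-\|\omega\|_1^2)/n\leqslant(k-1)/n$. Hence $\mathbb E(|P_{\mathcal E}u|^2\mid\omega)\leqslant r/n$.

By Jensen's inequality, the conditional mean of $v_\beta(\Sigma^{1/2}Uf)$ is at most $e^{ar/2n}\sqrt\mu\,v_\beta(f)$. By (1), the conditional mean of $\psi_\beta(\Sigma^{1/2}Uf,y)$ is therefore at most
$$e^{ar/2n}\mu^{-(r-1)/2}\,\psi_{\beta/\sqrt\mu}(f,y).$$
The law of $\mu$ depends on neither $y$ nor the network. We may thus integrate with $\mu$ fixed and apply (3). Lemma A.3 then allows us to take
$$\phi_t=2^{-m}e^{ar/2n}e^{-\theta k},\qquad\theta=\frac{\gamma(r-1)}{\pi n}\leqslant\frac1{4\pi}.$$
To sum over the signs, we use
$$\sum_{k\geqslant1}\binom mk2^{-m}e^{-\theta k}\leqslant(1-2^{-n})\Big(\frac{1+e^{-\theta}}2\Big)^m\leqslant(1-2^{-n})\,e^{-m(\theta/2-\theta^2/8)}.$$
Since $\frac1{2\pi}(1-\frac1{16\pi})>0.155$, this proves (b).

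*Step 4: the leaky ReLU case, with $m\geqslant n/2$.* Fix $y$. In (2), replace $w$ by $Uw$ with $U$ Haar in $O(m)$, and condition on $w$. Put
$$\eta=Uw(y)/|w(y)|,\qquad\omega=T\eta/|T\eta|.$$
Let $O_\eta$ be the plane rotation taking $\eta$ to $\omega$, or the identity if they coincide, and put $U'=O_\eta U$.

The vector $\omega$ is distributed as the direction of a centered Gaussian vector with covariance $\Sigma^{-1}$. Given $\omega$, the matrix $U'$ is uniform among the orthogonal matrices taking $w(y)/|w(y)|$ to $\omega$. Hence the density of $U'$ with respect to Haar measure is
$$(\det\Sigma)^{1/2}\nu^{-m/2},\qquad\nu=1+a\langle u,\omega\rangle^2.$$

Put $f=DU'w$. Since $|T\eta|=\nu^{-1/2}$, we have
$$|\Sigma^{1/2}DTUw(y)|^2=\frac\mu\nu|f(y)|^2,\qquad\mu=1+a\frac{\langle u,D\omega\rangle^2}{|D\omega|^2}.$$
As maps, $\Sigma^{1/2}DTUw=(\Sigma^{1/2}DTO_\eta^{-1}D^{-1})f$. The matrix in parentheses differs from $I$ by a matrix of rank at most 4 and norm at most $C_\alpha a$. At most four of its singular values exceed 1, so it multiplies $v_\beta$ by at most $(1+C_\alpha a)^4$.

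Both $\det\Sigma$ and $\nu$ lie in $[1,1+a]$. Therefore the mean of the integrand in (2) is at most $e^{C_\alpha a}$ times the mean, *with $U'$ now Haar distributed*, of
$$1_{\{\omega\in\mathcal Q\}}\ \nu^{-(m-r)/2}\,\frac{c_r\,v_\beta(f)}{(\mu|f(y)|^2+\beta^2)^{(r+1)/2}}.\tag{4}$$

We next show that $\mu$ and $\nu$ cannot both be too close to 1. Let $\omega_+$ and $\omega_-$ be the plus and minus blocks of $\omega$, each rescaled to unit length. Put $\xi=\min(\|\omega_+\|_1,\|\omega_-\|_1)^2$, where an empty block has norm 0. Then $\|\omega\|_1\geqslant\sqrt\xi$.

For $\omega\in\mathcal Q$, let $P$ and $-N$ be the sums of its positive and negative entries. Then $\sqrt n\langle u,\omega\rangle=P-N$ and $\sqrt n\langle u,D\omega\rangle=P-\alpha N$, while
$$(1-\alpha)(P+N)=2(P-\alpha N)-(1+\alpha)(P-N).$$
As $|D\omega|\leqslant1$, it follows that
$$\max(\mu,\nu)\geqslant\zeta:=1+a'\xi/n,\qquad a'=(1-\alpha)^2a/16.$$

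Put $j=\min(r,m-r)$ and $\zeta'=\zeta^{j/(r+1)}$. If $\mu\geqslant\zeta$, then $\mu\geqslant\zeta'$. If $\nu\geqslant\zeta$, then $\nu^{m-r}\geqslant\zeta'^{\,r+1}$. In both cases,
$$\nu^{-(m-r)/2}(\mu|f(y)|^2+\beta^2)^{-(r+1)/2}\leqslant(\zeta'|f(y)|^2+\beta^2)^{-(r+1)/2}.$$
Since $jr/(r+1)\geqslant j/2$, inequality (1) bounds (4) by
$$1_{\{\omega\in\mathcal Q\}}\,\zeta^{-j/4}\,\psi_{\beta/\sqrt{\zeta'}}(f,y).$$

Now $U'w$ has the law of $w$. Rotate it once more by an independent Haar element of $O(k)\times O(m-k)$. This leaves each $\psi_{\beta'}(f,y)$ unchanged, and makes $\omega_+$ and $\omega_-$ uniform, independent of each other and of the unrotated map. As in Step 3, we integrate with $\zeta$ fixed and apply (3). Thus we may take
$$\phi_t=2^{-m}e^{C_\alpha a}\,\mathbb E\zeta^{-j/4}.$$

Summing over the signs removes the factor $2^{-m}$ and makes $k$ a $\mathrm{Bin}(m)$ variable. Lemma A.3, applied with $a=1$ and with both $n$ and $j$ equal to $k$, gives $\mathbb E(e^{-\|\omega_+\|_1^2}\mid k)\leqslant e^{-k/2\pi}$. The same holds for $\omega_-$ with $m-k$ in place of $k$. Hence
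$$\mathbb Ee^{-\xi}\leqslant2\Big(\frac{1+e^{-1/2\pi}}2\Big)^m\leqslant2e^{-cn}.$$
Finally, $\zeta\geqslant e^{a'\xi/2n}$ because $\xi\leqslant n$. Jensen's inequality yields
$$\mathbb E\zeta^{-j/4}\leqslant(\mathbb Ee^{-\xi})^{a'j/8n}\leqslant e^{a-c_\alpha aj},$$
which proves (c). □

### A.3 Proofs of the theoretical results

*Proof of Theorem 3.3.*

*Part 1:* We may assume that $n$ is large. Almost surely, $z_1$ ranges over all of $\mathbb R^n$. Put $k=\lceil0.6n\rceil$ and $j=\lfloor0.298n\rfloor$.

Let $I$ be a set of $k$ neurons in layer 1. On the inputs where these neurons are positive and the others in that layer are negative, $\sigma(z_1)$ ranges over an open orthant $\Omega_I$ of a coordinate space of dimension $k'$. Here $k'=k$ for ReLU and $k'=n$ for leaky ReLU. For a set $J$ of $j$ neurons in layer 2, call $(I,J)$ *good* if their pre-activations have a common zero in $\Omega_I$.

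Almost surely, their common zeros in the coordinate space form a flat of dimension $k'-j$, in general position with respect to the coordinate hyperplanes. By Lemma A.1, this flat meets $\sum_{i\leqslant k'-j}\binom{k'}i$ open orthants. Negating columns of $W_2$ shows that all orthants are equally likely to be met. So $(I,J)$ fails to be good with probability $\mathbb P(\mathrm{Bin}(k')<j)$. This is at most $e^{-cn}$ by Hoeffding's inequality.

By Markov's inequality, at least half of the pairs are good with probability at least $1-2e^{-cn}$. Apply Lemma A.1 on each $\Omega_I$. The first two layers then have at least
$$\binom nk\Big(\frac12\binom nj-1\Big)\tag{5}$$
activation patterns with a $+$ in both layers.

Condition on these two layers and choose one input for each such pattern. At a fixed input, the later pre-activations are almost surely nonzero, and each later layer is entirely negative with probability $2^{-n}$. By Markov's inequality again, with probability at least $1-2l2^{-n}\geqslant1-2\cdot0.95^n$, at least half of the chosen inputs have a $+$ in every layer. These inputs lie in distinct linear regions by Subsection 2.2.

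Let $\mathsf h$ be the binary entropy in natural units. By Stirling's formula, the logarithm of (5) is $(\mathsf h(0.6)+\mathsf h(0.298))n-O(\log n)$. The claim follows from
$$\mathsf h(0.6)+\mathsf h(0.298)>1.282>\log3.6.$$

*Part 2:* Fix $\epsilon\in\{+,-\}^{l\times n}$. Let $\chi(\epsilon)$ be the number of sign vectors without zeros attained by the $nl$ frozen pre-activations, viewed as functions of $x$.

Negating the incoming weights, bias and outgoing weights of one neuron preserves the law of the parameters. It negates that neuron's frozen pre-activation and no other. So all sign vectors are equally likely to be attained, and
$$\mathbb P(\epsilon\text{ is an activation pattern})=2^{-nl}\,\mathbb E\chi(\epsilon).$$

Given the weights, the constant terms are an invertible linear function of the biases. By Lemma A.1, $\chi(\epsilon)$ almost surely equals the number of sets of neurons with independent gradients. All the functions factor through $z_1\in\mathbb R^n$, so $\chi(\epsilon)\leqslant\sum_{i\leqslant n}\binom{nl}i\leqslant(el)^n$. This gives the upper bound.

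For the lower bound, put $d=\lceil n/2\rceil$. At least a fraction $2^{-l}$ of all $\epsilon$ have $d$ or more plus signs in every layer. Fix such an $\epsilon$ and any $d$ neurons. They can be reached from the input layer by vertex-disjoint paths whose intermediate neurons are positive. Indeed, a layer containing $s$ of them has at least $d-s$ other positive neurons.

Setting the weights on these paths to 1 and all others to 0 makes the $d$ gradients independent. Some $d\times d$ minor is thus a nonzero polynomial in the weights, so the gradients are independent almost surely. Hence $\chi(\epsilon)\geqslant\binom{nl}d\geqslant l^{n/2}$. Summing over these $\epsilon$ and using Subsection 2.2 finishes the proof. □

*Proof of Theorem 3.4.* Since $A\leqslant2^{nl}$, we may assume $l\geqslant3$. Let $Z=d\mathbb P/d\tilde{\mathbb P}$. For $X\geqslant0$, $0<\delta<1$ and $\kappa=\delta/(1-\delta)$, Hölder's inequality applied to $(X/Z)^\delta Z^\delta$ gives
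$$(\mathbb EX^\delta)^{1/\delta}\leqslant\tilde{\mathbb E}X\cdot(\mathbb EZ^\kappa)^{1/\kappa}.\tag{6}$$

*Part 1:* For $n<1000$, take every $a_t=0$ and group the sets $S$ by their last layer $t^*$. Lemmas 2.1 and A.4 give
$$\mathbb EA\leqslant2^n\sum_{t^*\geqslant1}(nt^*)^n(1-2^{-n})^{t^*-2}\leqslant C,$$
which suffices. From now on, $n\geqslant1000$. Choose $a_1=a_2=0$ and, for $t\geqslant3$,
$$a_t=\frac{13}{t+37},\qquad\text{so that}\qquad\gamma_t=\frac{13}{t+50}.$$

*The cost of the tilt.* For $t<l$, each row of $W_{t+1}$ contributes to $Z$ an independent factor $(1-\gamma_t)^{-1/2}e^{-\gamma_tg^2/2}$, where $g$ is standard normal under $\mathbb P$. We use the inequalities $\mathbb Ee^{-sg^2}=(1+2s)^{-1/2}\leqslant e^{-s+s^2}$ for $s\geqslant0$, and $-\log(1-\gamma)-\gamma\leqslant\frac{\gamma^2}{2(1-\gamma)}$. With $\kappa=1/49$, they give
$$\frac{\log\mathbb EZ^\kappa}{\kappa n}\leqslant\frac{1+\kappa}4\sum_{t\geqslant3}\frac{169}{(t+37)(t+50)}=\frac{50}{49}\cdot\frac{13}4\sum_{i=40}^{52}\frac1i\leqslant\frac{50}{49}\cdot\frac{13}4\log\frac43<0.955.\tag{7}$$

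*The tilted mean.* Since $r_1=m_1$, Lemma A.4(a) gives $2^n\lambda_1=2^{s_1}$. Markov's inequality applied to $4^{\mathrm{Bin}(m_2)}$ gives $\lambda_2\leqslant4^{-r_2}(5/2)^{n-s_2}$.

For $t\geqslant3$ and $r_t\geqslant1$, we have $a_t/2\leqslant\gamma_t\leqslant1/4$ and $(r_t-1)m_t/n\geqslant r_t-1-s_t$. Also $0.155-1/n\geqslant2/13$. So Lemma A.4(b) gives
$$\lambda_t\leqslant\bar\lambda_t:=(1-2^{-n})\exp\Big(-\frac{2(r_t-1)}{t+50}+0.04s_t+\frac{13}{n(t+50)}\Big).$$
Put $\bar\lambda_t=1$ when $r_t=0$.

Insert these bounds into Lemma 2.1, and multiply the term of $S$ by $16^{n-s_1}16^{-s_2}16^{-r_2}=1$. Then drop the restriction $|S|=n$ and sum separately over layer 1, layer 2 and the remaining layers. We obtain
$$\tilde{\mathbb E}A\leqslant18^n\Big(\frac52+\frac1{16}\Big)^n\,\Xi,\qquad\Xi=\sum_{S'}64^{-|S'|}\prod_{t\geqslant3}\bar\lambda_t,\tag{8}$$
where $S'$ ranges over all sets of neurons in layers $3,\dots,l$.

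For nonempty $S'$, let $t^*$ be its last layer. Remove one neuron of that layer to obtain $S''$. For $3\leqslant t<t^*$, the number $r_t-1$ counts the elements of $S''$ after layer $t$. Moreover, $\sum_{3\leqslant t<i}\frac1{t+50}\geqslant\log\frac{i+50}{53}$. Therefore
$$\prod_{t\geqslant3}\bar\lambda_t\leqslant(1-2^{-n})^{t^*-3}(t^*)^{13/n}\prod_{(i,j)\in S''}e^{0.04}\Big(\frac{53}{i+50}\Big)^2,$$
where $(i,j)$ denotes neuron $j$ of layer $i$.

We have $\sum_{i\geqslant3}(53/(i+50))^2\leqslant54$ and $54e^{0.04}/64<0.88$. Summing over $S''$ and over the removed neuron gives
$$\Xi\leqslant1+ne^{0.88n}\sum_{t^*=3}^l(1-2^{-n})^{t^*-3}(t^*)^{13/n}\leqslant Cne^{0.88n}\min(l,2^n).\tag{9}$$
The last step uses $(t^*)^{13/n}\leqslant2^{13}(1+t^*2^{-n})$.

Now apply (6) with $\delta=1/50$. Part 1 follows from (7), (8), (9) and
$$18\cdot\frac{41}{16}\cdot e^{0.88+0.955}<290.$$

*Part 2:* Call the first layer $t_0$ with $s_1+\dots+s_{t_0}\geqslant n/2$ the *center* of $S$. Let $X_{t_0}$ be the sum of $V_S$ over the sets with center $t_0$. We use a separate tilt for each center.

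Let $K=2/c_\alpha$, with $c_\alpha\leqslant1$ taken from Lemma A.4(c). Choose $a_1=a_{t_0}=0$ and otherwise
$$a_t=\frac K{|t-t_0|+4K}.$$
Then $a_t\leqslant1/4$, $\sum_ta_t\leqslant2K\log l$ and $\sum_ta_t^2\leqslant K/2$.

*The cost of the tilt.* Under $\tilde{\mathbb P}$, the covariance of $(W_t,B_t/\tau_t)$ is $\Sigma_t^{-1}\otimes(\Sigma_{t-1}\oplus1)$. At most $2n$ of its eigenvalues differ from 1. They lie in $[4/5,5/4]$ and within $a_{t-1}+a_t$ of 1. An eigenvalue $s$ contributes the factor $s/\sqrt{2s-1}\leqslant e^{(s-1)^2}$ to $\mathbb EZ$. Thus $\mathbb EZ\leqslant e^{C_\alpha n}$.

*The tilted mean.* For $t<t_0$, we have $r_t>n/2>m_t-r_t$. For $t>t_0$, we have $m_t-r_t\geqslant n/2\geqslant r_t$. In both cases $m_t\geqslant n/2$, and $\min(r_t,m_t-r_t)$ counts the neurons $(i,j)\in S$ for which $t$ lies strictly between $i$ and $t_0$.

Use Lemma A.4(a) at layers $1$ and $t_0$, and Lemma A.4(c) elsewhere. Since $c_\alpha a_t=2/(|t-t_0|+4K)$ at those other layers,
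$$\tilde{\mathbb E}V_S\leqslant l^{C_\alpha}\prod_{(i,j)\in S}\Big(\frac{1+4K}{|i-t_0|+4K}\Big)^2.$$
The sum of the factors on the right over all $nl$ neurons is at most $C_\alpha n$. Summing over $S$ therefore gives $\tilde{\mathbb E}X_{t_0}\leqslant l^{C_\alpha}e^{C_\alpha n}$.

By (6) with $\delta=1/2$, a bound of the same form holds for $(\mathbb EX_{t_0}^{1/2})^2$. Lemma 2.1 gives $A^{1/2}\leqslant2^{n/2}\sum_{t_0=1}^lX_{t_0}^{1/2}$, and Part 2 follows. □

*Proof of Theorem 3.5.* Put $n=pq$. The lower bound is Theorem 3.3, Part 1. By a union bound, it remains to estimate $\mathbb P(R(\mathcal N_{p\times L})>3.58^n)$. We use Markov's inequality in each case.

- *Case 1:* Theorem 3.3, Part 2 gives $\mathbb ER\leqslant(eL)^p\leqslant3.5^n$. So the probability is at most $(3.5/3.58)^n$.
- *Case 2:* By Theorem 3.4, Part 1 and $p\leqslant n/5$, the probability is at most $C(580/3.58^5)^{n/250}$. This decays exponentially because $3.58^5>588$.
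- *Case 3:* Take $q_\alpha=2C_\alpha$, with $C_\alpha$ from Theorem 3.4, Part 2. Then $e^{C_\alpha p}L^{C_\alpha}\leqslant e^n$, so the probability is at most $(e/3.58)^{n/2}$. □
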